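\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\eproof}{\hfill$\Box$}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Dist}{\mathit{Dist}}

\begin{document}

\title{Fault-Tolerant Distributed Optimization:\\
A Short Proof for Constrained Problems on Arbitrary Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\[4pt]
\end{center}

\centerline{\bf Abstract}
\medskip

We consider agents that hold scalar convex cost functions, share a constraint set, and communicate over a directed network in which up to $f$ agents are Byzantine. Su and Vaidya \cite{partIV} analyzed the algorithm in which each agent takes a trimmed mean of its neighbors' estimates and then a projected gradient step. Their main theorem assumes that every reduced graph has a source component of size at least $\gamma$. It states that the non-faulty agents agree in the limit and approach the minimizers of convex combinations of their costs in which at least $\gamma$ weights are at least $\beta$.

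We give a short, self-contained proof that uses no transition matrices and no ergodic theory. A geometrically weighted average of the $\gamma$ largest estimates cannot be increased by the trimmed mean, and its weights are themselves weights of the required kind. The proof also improves the threshold on $\beta$ from $(2D)^{-\tau_b m}$ to $D^{-\gamma}$. Here $D$ bounds the number of values an agent averages, $m$ is the number of non-faulty agents, and $\tau_b$ is the number of reduced graphs. The other three optimization theorems of \cite{partIV} follow with little further work.

\section{Introduction}

In distributed optimization, a network of agents tries to minimize the average of their private cost functions by exchanging messages with neighbors. When some agents are Byzantine, even the average of the non-faulty costs cannot be minimized \cite{partI}. One asks instead for a minimizer of some convex combination of the non-faulty costs in which at least $\gamma$ weights are at least $\beta$. Larger $\beta$ and $\gamma$ give a stronger guarantee.

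The main result of Su and Vaidya \cite[Theorem 2]{partIV} is such a guarantee for constrained problems on arbitrary directed networks, with agents that exchange estimates only. The difficulty is that each agent follows its own gradient. The agent with the largest estimate may therefore move up even when every acceptable global objective calls for moving down, and one has to show that the other agents outweigh it. In \cite{partIV} this is done through the limits of infinite products of stochastic matrices.

\paragraph{\bf Contribution:}
We attach a fixed weight to each \emph{rank} in the sorted list of estimates. One inequality (Lemma \ref{lem:rank}) describes how the trimmed mean acts on this list. It yields consensus, and it shows in one line that the trimmed mean cannot increase a rank-weighted average of the estimates. The gradient step then moves this average along the gradient of an acceptable objective. We obtain \cite[Theorem 2]{partIV} in full, as Theorem \ref{thm:main} below, with a larger $\beta$ and with weaker conditions on the stepsizes and costs. No earlier result on consensus or distributed optimization is invoked.

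The proof of Theorem \ref{thm:main} is complete at the end of Section \ref{sec:estimates}. Sections \ref{sec:gradients} and \ref{sec:crash} derive Theorems 4, 6 and 7 of \cite{partIV} by the same argument.

\subsection{Problem Formulation}

We use the model of \cite{partIV}. The agents $\calV=\{1,\dots,n\}$ operate in synchronous iterations on a directed graph $G(\calV,\calE)$ without self-loops. Agent $i$ has $d_i^-$ incoming neighbors, and $d_{\max}=\max_i d_i^-$. In a given execution, an adversary controls a set $\calF$ of $\phi\le f$ agents, which may send arbitrary and inconsistent messages. The non-faulty agents form the set $\calN=\calV-\calF$, of size $m=n-\phi$.

The constraint set $\calX\subseteq\reals$ is a closed interval, possibly unbounded. We assume that it has more than one point, since otherwise there is nothing to prove. Each agent $i\in\calN$ starts from an estimate $x_i[0]\in\calX$ and holds a convex, continuously differentiable function $h_i:\calX\to\reals$. This function satisfies $|h_i'|\le L$, and its set of minimizers is nonempty and compact. The stepsizes satisfy
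\[
\lambda[t]\ge 0,\qquad \lim_{t\to\infty}\lambda[t]=0,\qquad \sum_{t=0}^\infty\lambda[t]=\infty .
\]
In \cite{partIV} the gradients are also Lipschitz, and the stepsizes are also monotone and square-summable. We need none of these conditions.

Let $\beta\ge0$ and $\gamma\in\{1,\dots,m\}$. A function is \emph{valid} if it belongs to
\[
\calA(\beta,\gamma)=\Big\{\sum_{i\in\calN}\alpha_ih_i:\ \alpha_i\ge0,\ \ \sum_{i\in\calN}\alpha_i=1,\ \ \alpha_i\ge\beta\text{ for at least $\gamma$ agents } i\Big\}.
\]
The target set is
\[
Y(\beta,\gamma)=\bigcup_{p\in\calA(\beta,\gamma)}\arg\min_{x\in\calX}p(x).
\]
It can only grow when $\beta$ or $\gamma$ decreases. An algorithm \emph{optimizes a function in} $\calA(\beta,\gamma)$ if, whatever the faulty agents do,
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}|x_i[t]-x_j[t]|=0
\quad\text{and}\quad
\lim_{t\to\infty}\Dist\big(x_i[t],Y(\beta,\gamma)\big)=0
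\qquad\text{for all } i,j\in\calN,
\end{equation}
where $\Dist(x,Y)=\inf_{y\in Y}|x-y|$. This is the sense in which the phrase is used in the proofs of \cite{partIV}. It cannot be strengthened to convergence to a single point (Remark \ref{rem:oscillation}).

\subsection{Related Work}

The $(\beta,\gamma)$ formulation is due to Su and Vaidya \cite{partI}; see also their journal paper \cite{journal}. Their proof of \cite[Theorem 2]{partIV} has four stages. The trimmed mean is written as a stochastic matrix, following Vaidya \cite{matrix}. Backward products of these matrices are shown to converge geometrically, to limits with $\gamma$ columns bounded away from zero \cite{partII}. The limits define an auxiliary sequence that the estimates track. The analysis of that sequence is then referred to the unconstrained argument of \cite{partIII}. We use none of these stages. The last inequality of that proof also carries a projection error $\lambda[t]L$, which is as large as a gradient step, so it does not by itself force descent. We avoid this term by using the sign of the projection error.

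Consensus alone has matrix-free proofs, by Vaidya, Tseng and Liang \cite{iabc} and by LeBlanc et al.\ \cite{leblanc}. They rest on the fact that, of a group of high agents and a group of low agents, one must be influenced from outside. Sundaram and Gharesifard \cite{sg} extended such an argument to include gradient steps. Our Lemmas \ref{lem:graph} and \ref{lem:consensus} are versions of these ideas. For a closely related unconstrained algorithm, \cite{sg} also shows that the estimates approach the convex hull of the local minimizers. That conclusion places no lower bound on the weights, so it does not imply the theorem studied here. The device of following an extreme estimate, which suffices in Section \ref{sec:gradients}, appears in \cite{partIII,sg}.

Geometrically weighted sums of sorted states were used by Hendrickx and Tsitsiklis \cite{ht} to prove convergence of fault-free consensus systems with reciprocal (cut-balanced) interactions. Discrete-time versions appear in \cite{bm,tl}. Our function $W$ has the same form. What we add is that the source condition makes it monotone under Byzantine trimming, without any reciprocity, and that its coefficients supply the $(\beta,\gamma)$ guarantee. We know of no earlier proof of \cite[Theorem 2]{partIV} that avoids matrix products.

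\subsection{Preliminaries}

For a vector ${\bf u}=(u_i)_{i\in\calN}$, let $u_{(1)}\ge\dots\ge u_{(m)}$ be its entries in sorted order. If every entry changes by at most $\epsilon$, then so does every $u_{(k)}$. If $\omega_1\ge\dots\ge\omega_\gamma\ge0$ and the agents $i_1,\dots,i_\gamma$ are distinct, the rearrangement inequality gives
\begin{equation}\label{eq:rearr}
\sum_{k=1}^{\gamma}\omega_ku_{i_k}\le\sum_{k=1}^{\gamma}\omega_ku_{(k)} .
\end{equation}
The projection $P_\calX$ onto $\calX$ is non-expansive. It raises a number only by sending it to $\min\calX$, so
\begin{equation}\label{eq:proj}
P_\calX[u]\le u\qquad\text{whenever } P_\calX[u]>c\text{ for some } c\in\calX .
\end{equation}
Replacing $\calX$ by $-\calX$, each $h_i(x)$ by $h_i(-x)$, and all estimates and messages by their negatives turns an execution of any algorithm below into another execution. The words ``by symmetry'' refer to this reflection.

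\section{Byzantine Fault Tolerance}

We first recall the condition on the network and extract the two facts that we need from it.

\begin{definition}{\rm\cite{iabc,partIV}}
A \emph{reduced graph} is obtained from the subgraph of $G$ induced by $\calN$ by deleting at most $f$ incoming edges at each agent. The \emph{source component} of a graph is the set of its agents that have directed paths to all of its other agents.
\end{definition}

The number of reduced graphs is denoted by $\tau_b$. The following assumption is in force throughout this section.

\begin{assumption}\label{as:source}
The source component of every reduced graph is nonempty.
\end{assumption}

Adapting a term from \cite{leblanc}, call a set $S\subseteq\calN$ \emph{reachable} if some agent of $S$ has at least $f+1$ incoming neighbors in $\calN-S$.

\begin{lemma}\label{lem:graph}
(a) Of any two disjoint nonempty subsets of $\calN$, at least one is reachable.\\
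(b) If every reduced graph has a source component of size at least $\gamma$, then every nonempty $S\subseteq\calN$ with $|S|<\gamma$ is reachable.
\end{lemma}

\begin{proof}
Suppose that $S$ is nonempty and not reachable. Deleting all edges from $\calN-S$ into $S$ gives a reduced graph, and its source component lies in $S$. This proves (b). For two disjoint such sets, both deletions can be made in the same reduced graph. Its source component then lies in both sets and is empty. This proves (a). \eproof
\end{proof}

Next we reduce convergence to $Y(\beta,\gamma)$ to two one-sided bounds. The weight vectors allowed in $\calA(\beta,\gamma)$ form a compact set, which is nonempty for $\beta\le1/\gamma$. Hence
\[
\underline g(c)=\min_{p\in\calA(\beta,\gamma)}p'(c)
\qquad\text{and}\qquad
\overline g(c)=\max_{p\in\calA(\beta,\gamma)}p'(c)
\]
are well defined and continuous on $\calX$.

\begin{lemma}\label{lem:target}
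Let $\beta\le1/\min\{2\gamma,m\}$. Let $\{z[t]\}$ be a sequence in $\calX$ such that, for every $c\in\calX$,
\begin{equation}\label{eq:onesided}
\underline g(c)>0\ \Longrightarrow\ \limsup_{t\to\infty}z[t]\le c,
\qquad\qquad
\overline g(c)<0\ \Longrightarrow\ \liminf_{t\to\infty}z[t]\ge c .
\end{equation}
Then $\Dist(z[t],Y(\beta,\gamma))\to0$.
\end{lemma}

\begin{proof}
If $\calX$ is unbounded above, any $c$ to the right of all minimizers of all the $h_i$ has $\underline g(c)>0$. So the sequence is always bounded above, and likewise below. It therefore suffices to show that each limit point $y$ lies in $Y(\beta,\gamma)$.

If $y>\inf\calX$, then \eqref{eq:onesided} gives $\underline g(c)\le0$ for all $c<y$ in $\calX$. By continuity, some valid $p$ has $p'(y)\le0$. Likewise, if $y<\sup\calX$, some valid $q$ has $q'(y)\ge0$. Thus $y$ minimizes $p$ if $y=\max\calX$, and $y$ minimizes $q$ if $y=\min\calX$.

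If $y$ is interior, both $p$ and $q$ exist. Choose $\gamma$ agents of weight at least $\beta$ in $p$, and $\gamma$ such agents in $q$. Let $r$ be the uniform average of the $h_i$ over the union of these two sets. The union has at most $\min\{2\gamma,m\}$ agents, so each has weight at least $\beta$ in $r$. Hence all functions on the segments from $p$ to $r$ and from $r$ to $q$ are valid. By the intermediate value theorem, one of them has derivative $0$ at $y$, and $y$ minimizes it. \eproof
\end{proof}

\subsection{Exchanging Estimates Only}\label{sec:estimates}

As in \cite{partIV}, when $f\ge1$ every non-faulty agent has $d_i^-\ge2f+1$, so that trimming leaves at least one received value.\footnote{This also follows from the hypothesis of \cite[Theorem 2]{partIV}, because the adversary is free to choose $\calF$. If $d_i^-\le2f$, let $\calF$ consist of $\min\{f,d_i^-\}$ incoming neighbors of $i$, and delete the other edges into $i$. The source component then lies in $\{i\}$, whereas that theorem requires size at least $f+1\ge2$.}

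\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} \cite{partIV}, for agent $i$ at time $t\ge0$
\smallskip\hrule
\begin{enumerate}
\item \emph{Transmit step:} Send $x_i[t]$ to every outgoing neighbor.
\item \emph{Receive step:} Collect one value from each incoming neighbor, using a default for any missing message.
\item \emph{Update step:} Discard the $f$ largest and the $f$ smallest received values. Let $v_i[t]$ be the mean of the $d_i^-+1-2f$ numbers consisting of $x_i[t]$ and the retained values. With $g_i[t]=h_i'(x_i[t])$, set
\begin{equation}\label{eq:update}
x_i[t+1]=P_\calX\big[\,v_i[t]-\lambda[t]\,g_i[t]\,\big].
\end{equation}
\end{enumerate}
\hrule\medskip

The vectors ${\bf x}[t]$ and ${\bf v}[t]$ have entries for the non-faulty agents only.

\begin{proposition}\label{prop:step}
For $i\in\calN$, every value that $i$ retains at time $t$, and hence also $v_i[t]$, lies between $x_{(m)}[t]$ and $x_{(1)}[t]$. Moreover, $|x_i[t+1]-v_i[t]|\le L\lambda[t]$.
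\end{proposition}

\begin{proof}
Only faulty agents send values outside this range. There are at most $f$ such values, so all are discarded. In particular $v_i[t]\in\calX$, and the bound follows from $|g_i[t]|\le L$ and non-expansiveness. \eproof
\end{proof}

Let $D=\max\{2,\ d_{\max}+1-2f\}$ and $a=1/D$. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that every reduced graph has a source component of size at least $\gamma\ge1$. Then Algorithm 1 optimizes a function in $\calA(\beta,\gamma)$ for every $\beta\le D^{-\gamma}$. In particular, it does so for every
\[
\beta\le\frac{1}{\big(2(d_{\max}+1-2f)\big)^{\tau_b(n-\phi)}} .
\]
\end{theorem}

The second assertion, for $\gamma\ge f+1$, is \cite[Theorem 2]{partIV}. It follows from the first because $D\le2(d_{\max}+1-2f)$ and $\gamma\le n-\phi\le\tau_b(n-\phi)$.

\subsubsection{The Trimmed Mean and the Sorted Estimates.}
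Fix a time $t$ and drop it from the notation. Rank the non-faulty agents so that the agent of rank $k$ holds $x_{(k)}$, breaking ties arbitrarily.

\begin{lemma}\label{lem:rank}
For $1\le k\le m$,
\[
(1-a)\,x_{(m)}+a\,x_{(k)}\ \le\ v_{(k)}\ \le\ (1-a)\,x_{(1)}+a\,x_{(k)} .
\]
If the agents of ranks $1,\dots,k$ form a reachable set, the upper bound holds with $a\,x_{(k+1)}$ in place of $a\,x_{(k)}$. If the agents of ranks $k,\dots,m$ form a reachable set, the lower bound holds with $a\,x_{(k-1)}$ in place of $a\,x_{(k)}$.
\end{lemma}

\begin{proof}
Each $v_i$ is a mean of at most $D$ numbers, none larger than $x_{(1)}$. If one of these numbers is at most $u$, where $u\le x_{(1)}$, then
\begin{equation}\label{eq:pull}
v_i\le(1-a)\,x_{(1)}+a\,u .
\end{equation}
Once \eqref{eq:pull} holds for all but $k-1$ agents, its right-hand side bounds $v_{(k)}$.

With $u=x_{(k)}$, it holds for every agent of rank at least $k$, because an agent's own estimate enters its mean. This gives the upper bound.

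Now let the agents of ranks $1,\dots,k$ form a reachable set, and take $u=x_{(k+1)}$. As before, \eqref{eq:pull} holds for every agent of rank at least $k+1$. In addition, some agent of rank at most $k$ receives $f+1$ values that are at most $u$. It retains its $(f+1)$-th smallest received value, so it satisfies \eqref{eq:pull} too. Again at most $k-1$ agents remain.

The lower bounds follow by symmetry. \eproof
\end{proof}

The first consequence is consensus. Let $\Delta[t]=x_{(1)}[t]-x_{(m)}[t]$.

\begin{lemma}\label{lem:consensus}
$\lim_{t\to\infty}\Delta[t]=0$.
\end{lemma}

\begin{proof}
We may assume $m\ge2$. For $0\le j<m$, let
\[
R_j[t]=\max_{1\le k\le m-j}\big(x_{(k)}[t]-x_{(k+j)}[t]\big),
\]
so that $R_0=0$ and $R_{m-1}=\Delta$. For $j\ge1$, the agents of ranks $1,\dots,k$ and those of ranks $k+j,\dots,m$ form disjoint sets. One of them is reachable, by Lemma \ref{lem:graph}(a). Lemma \ref{lem:rank} then gives
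\[
v_{(k)}-v_{(k+j)}\le(1-a)\Delta+a\max\big\{x_{(k+1)}-x_{(k+j)},\ x_{(k)}-x_{(k+j-1)}\big\}.
\]
By Proposition \ref{prop:step}, it follows that
\begin{equation}\label{eq:gaps}
R_j[t+1]\le(1-a)\Delta[t]+aR_{j-1}[t]+2L\lambda[t].
\end{equation}
Fix $t$ and put $E_j=2L(\lambda[t]+\dots+\lambda[t+j-1])$, with $E_0=0$. Proposition \ref{prop:step} also gives $\Delta[t+j]\le\Delta[t]+E_j$. So \eqref{eq:gaps} and induction on $j$ yield $R_j[t+j]\le(1-a^j)\Delta[t]+E_j$. For $j=m-1$ this reads
\[
\Delta[t+m-1]\le(1-a^{m-1})\,\Delta[t]+o(1)\qquad\text{as } t\to\infty .
\]
Hence $\Delta[t]$ is bounded, and its upper limit $\ell$ satisfies $\ell\le(1-a^{m-1})\ell$. Thus $\ell=0$. \eproof
\end{proof}

The second consequence is the key step. Define
\[
W({\bf u})=\sum_{k=1}^{\gamma}\omega_k\,u_{(k)},
\qquad\text{where}\quad
\omega_k=\frac{a^k}{a+a^2+\dots+a^\gamma}.
\]
The weights $\omega_k$ decrease and sum to $1$. Since $a\le1/2$, the denominator is less than $1$, so every $\omega_k$ is at least $D^{-\gamma}$.

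\begin{lemma}\label{lem:W}
Under the hypothesis of Theorem \ref{thm:main}, $W({\bf v}[t])\le W({\bf x}[t])$ for all $t$.
\end{lemma}

\begin{proof}
For $k<\gamma$, Lemmas \ref{lem:graph}(b) and \ref{lem:rank} give $v_{(k)}-x_{(1)}\le a\,(x_{(k+1)}-x_{(1)})$. Also $v_{(\gamma)}-x_{(1)}\le0$. Since $a\,\omega_k=\omega_{k+1}$,
\[
W({\bf v})-x_{(1)}\ \le\ \sum_{k=1}^{\gamma-1}\omega_{k+1}\big(x_{(k+1)}-x_{(1)}\big)\ =\ W({\bf x})-x_{(1)} .
\]
\eproof
\end{proof}

\subsubsection{Convergence Analysis of Algorithm 1.}
It remains to account for the gradient step and the projection.

\begin{proof}[of Theorem \ref{thm:main}]
Lemma \ref{lem:consensus} gives the first limit in \eqref{eq:goal}. For the second we apply Lemma \ref{lem:target} to each sequence $\{x_i[t]\}$, which is allowed because $\beta\le2^{-\gamma}\le1/(2\gamma)$. By symmetry, it suffices to prove the first implication in \eqref{eq:onesided}. So let $c\in\calX$ satisfy $\delta:=\underline g(c)>0$, and fix $\epsilon>0$.

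By Proposition \ref{prop:step}, all non-faulty estimates at times $t$ and $t+1$ lie in one interval of length $\Delta[t]+2L\lambda[t]$. Choose $t_0$ so that this length is less than $\epsilon$ for all $t\ge t_0$.

Suppose that $t\ge t_0$ and $W({\bf x}[t+1])>c+\epsilon$. Then all these estimates exceed $c$. By \eqref{eq:proj},
\begin{equation}\label{eq:noproj}
x_i[t+1]\le v_i[t]-\lambda[t]\,g_i[t]\qquad\text{for all } i\in\calN,
\end{equation}
and $g_i[t]=h_i'(x_i[t])\ge h_i'(c)$ by convexity. Let $i_1,\dots,i_\gamma$ be the agents of ranks $1,\dots,\gamma$ at time $t+1$. The function $p=\sum_{k=1}^\gamma\omega_kh_{i_k}$ is valid, so $p'(c)\ge\delta$. Using \eqref{eq:noproj}, then \eqref{eq:rearr}, then Lemma \ref{lem:W}, we get
\begin{equation}\label{eq:descent}
W({\bf x}[t+1])
\le\sum_{k=1}^{\gamma}\omega_kv_{i_k}[t]-\lambda[t]\,p'(c)
\le W({\bf v}[t])-\delta\lambda[t]
\le W({\bf x}[t])-\delta\lambda[t].
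\end{equation}

We have shown that, for every $t\ge t_0$,
\begin{equation}\label{eq:trap}
W({\bf x}[t+1])\le\max\big\{c+\epsilon,\ W({\bf x}[t])-\delta\lambda[t]\big\}.
\end{equation}
Since $\sum_t\lambda[t]=\infty$, it follows that $W({\bf x}[t])\le c+\epsilon$ for all large $t$. Finally $x_i[t]\le W({\bf x}[t])+\Delta[t]$ and $\epsilon$ is arbitrary, so $\limsup_t x_i[t]\le c$. \eproof
\end{proof}

\begin{remark}\label{rem:oscillation}
The estimates need not converge, as a switching argument in the manner of \cite{sg} shows. Take the complete graph on four agents, with $f=1$ and $\calF=\{4\}$, so that $\gamma=2$ is allowed. Let $\calX=[0,4]$, $h_i(x)=(x-i)^2/2$ and $\lambda[t]\le1/2$. If agent 4 sends $x_2[t]$ to agent 1 and $x_1[t]$ to agent 2, then these two agents average with each other and their projections are inactive. Their mean obeys $s[t+1]=s[t]-\lambda[t](s[t]-3/2)$ and tends to $3/2$. The same strategy applied to agents 2 and 3 drives their mean to $5/2$. By alternating between sufficiently long phases, the adversary makes both numbers limit points.
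\end{remark}

\subsection{Exchanging Estimates and Gradients}\label{sec:gradients}

The second algorithm of \cite{partIV} trims the gradients as well.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 2} \cite{partIV}, for agent $i$ at time $t\ge0$
\smallskip\hrule
\begin{enumerate}
\item Send $x_i[t]$ and $h_i'(x_i[t])$ to every outgoing neighbor.
\item Collect one pair from each incoming neighbor, using a default for any missing message. Compute $v_i[t]$ as in Algorithm 1.
\item List the received gradients together with $h_i'(x_i[t])$, and discard the $f$ largest and the $f$ smallest entries. Let $g_i[t]$ be the midpoint of the largest and smallest remaining entries, and update by \eqref{eq:update}.
\end{enumerate}
\hrule\medskip

Let $\phi_i$ be the number of faulty incoming neighbors of agent $i$.

\begin{theorem}\label{thm:grad}
Let $\tilde\gamma=\min_{i\in\calN}(d_i^-+1-\phi_i-f)$ and $\beta\le1/(2\tilde\gamma)$. Under Assumption \ref{as:source}, Algorithm 2 optimizes a function in $\calA(\beta,\tilde\gamma)$.
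\end{theorem}

This contains \cite[Theorem 4]{partIV}, which has the same $\tilde\gamma$ and a threshold of at most $1/(2\tilde\gamma)$.

\begin{proof}
Every remaining entry in Step 3 lies in the range of the non-faulty entries, so $|g_i[t]|\le L$. Proposition \ref{prop:step} and Lemma \ref{lem:consensus} use nothing else about $g_i[t]$, and therefore still hold.

Let $c\in\calX$ satisfy $\delta:=\underline g(c)>0$, where validity now refers to $\calA(\beta,\tilde\gamma)$. Number the non-faulty agents so that $h_1'(c)\le\dots\le h_m'(c)$. Suppose that all non-faulty estimates exceed $c$ at time $t$. The smallest remaining entry of agent $i$ is then at least $h_1'(c)$. Its list has at least $\tilde\gamma+f$ non-faulty entries, so at least $f+1$ entries are at least $h_{\tilde\gamma}'(c)$. Hence so is the largest remaining entry. Therefore
\[
g_i[t]\ \ge\ \frac12h_1'(c)+\frac12h_{\tilde\gamma}'(c)\ \ge\ \frac12h_1'(c)+\frac{1}{2\tilde\gamma}\sum_{k=1}^{\tilde\gamma}h_k'(c)\ \ge\ \delta,
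\]
because the third expression is the derivative at $c$ of a valid function.

Now repeat the proof of Theorem \ref{thm:main} with $W({\bf u})=u_{(1)}$. In place of \eqref{eq:descent}, combine \eqref{eq:noproj} with $v_i[t]\le x_{(1)}[t]$ and $g_i[t]\ge\delta$. This gives \eqref{eq:trap}, and the rest is unchanged. \eproof
\end{proof}

\section{Crash Fault Tolerance}\label{sec:crash}

Now let $\calF$ be the set of agents that crash during the execution. Each of them follows the algorithm until it stops for good. Algorithms 5 and 6 of \cite{partIV} use the update \eqref{eq:update} without trimming: $v_i[t]$ is the mean of agent $i$'s own estimate and all the estimates it receives. Algorithm 5 takes $g_i[t]=h_i'(x_i[t])$. Algorithm 6 takes $g_i[t]$ to be the mean of that gradient and all the gradients received.

\begin{theorem}\label{thm:crash}
Suppose that the subgraph of $G$ induced by $\calN$ has a source component of size at least $\gamma\ge1$.\\
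(a) Algorithm 5 optimizes a function in $\calA(\beta,\gamma)$ for every $\beta\le(d_{\max}+1)^{-\gamma}$.\\
(b) Algorithm 6 optimizes a function in $\calA(1/m,\hat\gamma)$, where $\hat\gamma=\min_{i\in\calN}(d_i^-+1-\phi_i)$.
\end{theorem}

These statements contain Theorems 6 and 7 of \cite{partIV}. The parameters there are no larger than ours, with $(d_{\max}+1)^{-n}$ as the threshold in (a). The objectives there may also put weight on crashed agents, which only enlarges the target set.

\begin{proof}
Restart the clock after the last crash. From then on the execution is fault-free on the subgraph induced by $\calN$, and $v_i[t]$ is computed as in Algorithm 1 with $f=0$. For $f=0$ this subgraph is the only reduced graph.

Part (a) is then Theorem \ref{thm:main}. (If $d_{\max}=0$, then $m=1$ and $\calA(\beta,1)$ is the same for all $\beta\le1$.)

For (b), let $p_i$ be the mean of the costs of agent $i$ and its non-faulty incoming neighbors. It has between $\hat\gamma$ and $m$ terms, so it is valid. We have $|g_i[t]|\le L$, and $g_i[t]\ge p_i'(c)\ge\underline g(c)$ whenever all non-faulty estimates exceed $c\in\calX$. These are the two properties of $g_i[t]$ used in the proof of Theorem \ref{thm:grad}, and Lemma \ref{lem:target} permits $\beta=1/m$. \eproof
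\end{proof}

\section{Discussion}

The two parts of the network condition play separate roles in the proof. The existence of source components gives consensus, through Lemma \ref{lem:graph}(a). Their size determines how many ranks can carry weight in $W$, through Lemma \ref{lem:graph}(b). The adversary can influence which agents occupy these ranks, but every assignment of agents to ranks gives a valid function. For this reason a single iteration can be analyzed without following any agent's influence over time.

For $f\ge1$ we have $\tau_b\ge2^m$, so the threshold in \cite[Theorem 2]{partIV} is doubly exponentially small in the number of non-faulty agents. The threshold $D^{-\gamma}$ depends only on $d_{\max}$, $f$ and $\gamma$. We do not claim that it is optimal. The argument relies on the order of the real line and, like \cite{partIV}, does not address vector-valued estimates.

\end{document}
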